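# Packet Span and Throughput Limits in Cooperative Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The queue-architecture of Jose and Vishwanath for cooperative relay networks allows arbitrary codes, but each packet crosses each hop in a single fading state. This paper determines the cost of that restriction, and how much is recovered when a packet may span more states. We consider two-hop half-duplex Gaussian networks with one source, $N$ relays, $K$ destinations, single antennas and finite-state i.i.d. fading. Performance is the worst-case fraction of the sum capacity, up to an additive constant that depends only on $N$ and $K$. Packets may have different lengths on the two hops. For packets with one first-hop state and $r$ second-hop states, the fraction tends to $1-(1+\frac1{rK})^{-r}$ as $N\to\infty$. One state per hop therefore gives $1/(K+1)$, whatever the code and the scheduler. For packets that span any $d$ states, with $d\to\infty$ and $d=o(N)$, the fraction tends to a constant $c_K$, which we characterize by a variational formula. It satisfies $1-1/e\le c_K\le 4/5$, and $c_1>0.78$. A span of $N+1$ states always gives the fraction one.

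## I. Introduction

A relay that amplifies or quantizes has no decoded bits to put in a queue. It holds a noisy vector, which is useful together with the vectors that other relays received at the same time. Jose and Vishwanath [1] treat these vectors as one *packet*. The source sends a packet in one fading block, the relays buffer it, and they forward it together in a later block. Their framework places no restriction on the encoder, the relay mappings or the decoders. They describe the resulting throughput region, and they propose virtual queues and a back-pressure algorithm for it.

The question behind [1] is whether a network can be kept stable close to its information-theoretic limit. The region found there is optimal among schemes that use such packets. We ask how far it is from the capacity of the network, and whether larger packets close the gap. We call the number of fading states used by a packet its *span*. Three features make the question nontrivial.

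- The controller has buffers, so it can choose which states to put in a packet. An upper bound must hold for the best choice.
- The relay mappings are arbitrary, so the weakness of a particular forwarding scheme proves nothing.
- A packet may spend very different amounts of time in its states, so a simple mismatch between the rates of the two hops causes no loss.

We find that the loss can be large and that it persists until the span is proportional to the number of relays.

Section II reviews earlier work, and Section III summarizes the results. Section IV gives the model. Section V develops the rate bounds and a family of hard networks. Section VI treats packets with one first-hop state, Section VII treats general packets, and Section VIII concludes.

## II. Background: Packets, Pairing and Simplification

Jose, Ying and Vishwanath [2] study two amplify-and-forward relays whose buffers pair first-hop states with second-hop states. The extension to arbitrary codes, many relays and several destinations is in [1]. Neither paper bounds the loss caused by pairing itself. For decoding relays, buffers can simply hold bits, as in the adaptive link selection of Zlatanov and Schober [3].

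Coding across channel states is known to matter in other networks. Cadambe and Jafar [4] show that parallel interference channels are inseparable. Our question is a quantitative one of the same kind: how many states must be coded together?

The closest results in form are on network simplification. Nazaroglu, Özgür and Fragouli [5] show that some $k$ relays of a static diamond network retain approximately a fraction $k/(k+1)$ of its capacity, and that this is tight. Ezzeldin, Sengupta and Fragouli [6] treat layered networks, and Jain, Mohajer and Cardone [7] treat the best relay in a half-duplex network. These works limit the number of relays. Here every relay may take part in every packet, and only the number of states is limited. We borrow the oppositely ordered link gains and the threshold cuts of [5], and an antenna-selection estimate of the kind used in [6].

Constant-gap capacity approximations for broadcast relay networks are due to Kannan, Raja and Viswanath [8] and to Lim, Kim and Kim [9]. We apply [9] inside a packet. Our flow arguments use the polymatroid theory of Edmonds [10]. The use of prices and random threshold cuts follows the treatment of polymatroidal networks by Chekuri, Kannan, Raja and Viswanath [11].

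## III. Main Results

The table gives the fraction of the sum capacity that can be guaranteed over all networks of Section IV, for fixed $K$ and $N\to\infty$. Additive constants that depend only on $N$ and $K$ are ignored, so these are high-SNR statements.

| States used by a packet | $K=1$ | General $K$ |
|---|---|---|
| One on each hop | $1/2$ | $1/(K+1)$ |
| One first-hop, $r$ second-hop | $1-(\frac r{r+1})^r$ | $1-(1+\frac1{rK})^{-r}$ |
| One first-hop, any number second-hop | $1-1/e$ | $1-e^{-1/K}$ |
| Any $d$, with $d\to\infty$ and $d=o(N)$ | $c_1\in(0.78,\,0.8]$ | $c_K\in[1-1/e,\,4/5]$ |
| Any $N+1$ | $1$ | $1$ |

These results have three consequences for the framework of [1].

1. Better codes, more virtual queues and better scheduling cannot raise its worst-case fraction above $1/(K+1)$.
2. Letting the relays forward a packet over many blocks does not remove the loss of order $K$.
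3. Packets that span many states on both hops recover a constant fraction for every $K$. The fraction then stays on a plateau, and a span of $\Theta(N)$ is necessary and sufficient to exceed it by a fixed amount.

The upper bounds use fading that is correlated across links, which [1] permits. On the networks that prove them, ordinary decode-and-forward with one bit queue per relay achieves the full high-SNR capacity.

## IV. System Model

A source has independent messages for $K$ destinations and reaches them through $N$ relays. All nodes have one antenna, and there are no direct links. At any time only one hop is active. The channels are linear, with independent unit-variance complex Gaussian noise. Each transmitter has unit average power in each state.

The fading state $\mathbf f=(\mathbf f_1,\mathbf f_2)$ is i.i.d. across blocks and known to all nodes. Its distribution $\pi$ is arbitrary with finite support. We write $u$ for a first-hop state, $v$ for a second-hop state, and $w$ for either. The gains in state $w$ form a $\kappa_w\times N$ matrix $G_w$, where $\kappa_u=1$ and $\kappa_v=K$.

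A *packet type* is a pair $(s,t)$ of nonnegative vectors of durations, indexed by the first-hop and second-hop states. At scale $\ell$, the packet uses at most $\ell s_u$ first-hop symbols in each state $u$, followed by at most $\ell t_v$ second-hop symbols in each state $v$. The symbols may be collected from any number of blocks. Within a packet, all encoding, relaying and decoding functions are arbitrary. Different packets use disjoint symbols and are processed separately.

Let $R(s,t)$ be the supremum of those $x$ for which a packet can deliver $\ell x$ bits in total, with error probability tending to zero as $\ell\to\infty$. The *span* of $(s,t)$ is its number of positive entries. We study two classes of packet types:

- $\mathcal S_r$ contains those with at most one first-hop state and at most $r$ second-hop states, where $r=\infty$ is allowed.
- $\mathcal P_d$ contains those of span at most $d$.

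A pair $(s,t)$ is a *schedule* if there are $a_{\mathbf f},b_{\mathbf f}\ge0$ with
$$a_{\mathbf f}+b_{\mathbf f}\le\pi_{\mathbf f},\qquad s_u=\sum_{\mathbf f:\,\mathbf f_1=u}a_{\mathbf f},\qquad t_v=\sum_{\mathbf f:\,\mathbf f_2=v}b_{\mathbf f}.$$
The sum throughput of a class $\mathcal P$ is
$$T(\mathcal P)=\sup\sum_i R(s^i,t^i),\tag{1}$$
where the supremum is over finite lists of types in $\mathcal P$ whose sum is a schedule. This is the time accounting of [1, Lemma 1], extended to larger packets. It charges nothing for queues, delay or knowledge of $\pi$, and it is approached by static time division.

The *sum capacity* $C$ is the value of (1) when all types are allowed. For fixed $K$, the worst-case fraction is
$$\gamma_N(\mathcal P)=\sup\{\gamma:\ T(\mathcal P)-\gamma C\text{ is bounded below over all networks with }N\text{ relays}\}.$$
Adding relays with zero gains changes neither $T$ nor $C$, so an example with fewer than $N$ relays also bounds $\gamma_N$.

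### A. Notation

Logarithms are to base two, $[N]=\{1,\dots,N\}$, and $x^+=\max(x,0)$. The sum of the entries of $s$ is $|s|$. For $p\in[0,1]^N$ we write $\{p\ge y\}$ for $\{n:p_n\ge y\}$. Throughout, $g=K(N+K)$.

For $S\subseteq[N]$, let $G_{w,S}$ consist of the columns of $G_w$ indexed by $S$, and put
$$\varphi_w(S)=\log\det(I+G_{w,S}G_{w,S}^*),\qquad \psi_w(S)=\max_{E\subseteq S,\ |E|\le\kappa_w}\varphi_w(E).$$
The function $\varphi_w$ is monotone and submodular, with $\varphi_w(\emptyset)=0$.

## V. Achievable Rates & Hard Networks

### A. The rate of one packet

Define the minimum cut of a packet type by
$$\rho(s,t)=\min_{S\subseteq[N]}\Big[\sum_u s_u\varphi_u(S)+\sum_v t_v\varphi_v(S^c)\Big].$$
The following lemma is the known constant-gap approximation, in the form that we need.

**Lemma 1.** For every packet type, $|R(s,t)-\rho(s,t)|\le g(|s|+|t|)$.

*Proof.* For the upper bound on $R$, let the destinations cooperate and apply the cut-set bound. The average input covariance of the relays in any state is at most $NI$. Hence $R\le\rho+|t|K\log N$.

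For the lower bound we use distributed decode-forward [9], whose broadcast inner bound has the following special case. Take independent node inputs $X_j$. Let $\tilde Y_j$ be a copy of the output $Y_j$ of node $j$ with fresh independent noise. Then private rates $R_k$ are achievable if
$$\sum_{\text{destinations }k\in\Omega}R_k<I(X_{\Omega^c};\tilde Y_\Omega\mid X_\Omega)-\sum_{j\in\Omega}I(\tilde Y_j;X\mid X_j,Y_j)\tag{2}$$
for every node set $\Omega$ that excludes the source and contains a destination.

By scaling and rounding down, it suffices to treat integer $(s,t)$. Regard these $|s|+|t|$ symbols as one use of a vector network. The relays do not hear each other, so in any code for this network all first-hop symbols can be sent first. Take standard Gaussian inputs. Since $\tilde Y_j-Y_j$ has variance two per symbol, the last sum in (2) is at most one bit per received symbol. It is thus at most $\Gamma=N|s|+K|t|$.

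The first term on the right of (2) equals $h(\tilde Y_\Omega,X_\Omega)-h(X_\Omega)-h(\tilde Y_\Omega\mid X)$. It is submodular in $\Omega$, because the last two entropies are additive over nodes. Minimize it over the relays in $\Omega$. This gives a monotone submodular function of the set of destinations, with value $0$ at $\emptyset$ and $\rho(s,t)$ at $[K]$.

Let $(R_k^*)$ be a base of the associated polymatroid, so that $\sum_kR_k^*=\rho(s,t)$. Remove the destinations with $R_k^*\le\Gamma$, and give the others rates just below $R_k^*-\Gamma$. Then (2) holds, and $R\ge\rho-K\Gamma$. ∎

For all achievability proofs, fix a schedule $(s,t)$ that maximizes $\rho$. Since $\rho$ is superadditive and $|s|+|t|\le1$, Lemma 1 gives $\rho(s,t)\ge C-g$.

Expanding in principal minors gives $2^{\varphi_w(S)}=\sum_{E\subseteq S}\det(G_{w,E}^*G_{w,E})$. Only terms with $|E|\le\kappa_w$ are nonzero, and each is at most $2^{\psi_w(S)}$. Thus $\varphi_w\le\psi_w+K\log(N+1)\le\psi_w+g$. With $C'=C-2g$, we obtain
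$$\sum_us_u\psi_u(S)+\sum_vt_v\psi_v(S^c)\ge C'\qquad\text{for all }S\subseteq[N].\tag{3}$$
Our achievability claims are trivial if $C'\le0$, so their proofs assume $C'>0$.

### B. Building packets from flows

A *piece* consists of a state $w$, a duration $\tau$, and flows $x_{n,j}\ge0$ such that
$$\sum_{n\in S}\sum_jx_{n,j}\le\tau\varphi_w(S)\qquad\text{for all }S\subseteq[N].$$
Here $n$ is a relay and $j$ belongs to a finite set of labels. A pair $(n,j)$ with $x_{n,j}>0$ is a *layer* of the piece. Scaling a piece multiplies its duration and its flows by the same factor.

A finite family of pieces is *balanced* if, for every $(n,j)$, the total flow in its first-hop pieces equals the total flow in its second-hop pieces. Its *value* is its total first-hop flow. Its *type* is the vector of its total durations in each state.

The value of a balanced family is at most $\rho$ of its type. To see this for a cut $S$, count the flow through $S$ on the first hop and the remaining flow on the second hop. Suppose now that a family has type at most $(s,t)$ and splits into balanced families with types in $\mathcal P$. Lemma 1 then gives
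$$T(\mathcal P)\ge\text{value}-g.\tag{4}$$

**Lemma 2.** For each hop, fix a nonempty collection of allowed sets of layers, closed under taking subsets. For prices $p_{n,j}\in[0,1]$, let $U_w(p)$ be the maximum of $p\cdot x$ over allowed pieces of unit duration in state $w$. There is a balanced family of allowed pieces, of type at most $(s,t)$, with value
$$\min_p\Big[\sum_us_uU_u(p)+\sum_vt_vU_v(\mathbf 1-p)\Big].\tag{5}$$

*Proof.* The total flow vectors of allowed first-hop families with durations at most $s$ form a polytope $\mathcal X$. The corresponding second-hop vectors form a polytope $\mathcal Y$. Given $X\in\mathcal X$ and $Y\in\mathcal Y$, reduce flows until the two sides agree. The result is balanced, with value
$$\sum_{n,j}\min(X_{n,j},Y_{n,j})=\min_p\,[p\cdot X+(\mathbf 1-p)\cdot Y].$$
Maximize over $X$ and $Y$, and apply the minimax theorem. ∎

We bound $U_w$ with the greedy formula for polymatroids [10]. Among unit-duration pieces whose layers lie in a given set $E$, the maximum of $p\cdot x$ is
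$$\int_0^1\varphi_w\big(\{n:\ p_{n,j}\ge z\text{ for some }(n,j)\in E\}\big)\,dz.\tag{6}$$

The next lemma splits a family into small packets. Call a balanced family *ranked* if its pieces have ranks in $[h]$ and every label has the following property, for some $i$ that depends on the label. On one hop the label occurs only in pieces of rank $i$, where its layers are called *up* layers. On the other hop it occurs only in pieces of rank $i+1$, where its layers are called *down* layers.

**Lemma 3.** Suppose that every piece of a ranked family has at most one up layer and at most $b$ down layers. After pieces without layers are discarded, the family splits into finitely many balanced families of the following form. Each is a rooted tree of pieces with at most $h$ levels. Every piece in it has at most $b$ children, which lie on the opposite hop.

*Proof.* Take a piece of largest rank as the root. By balance, it has no up layer. For each of its down layers, balance supplies a piece on the other hop, one rank lower, whose unique up layer is that layer. Attach a copy of this piece, scaled so that the two flows agree. Repeat at the attached pieces. Ranks decrease, so the process ends in a balanced tree of the required form.

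Subtract the largest possible multiple of this tree from the family. The remainder is balanced and has fewer pieces. Induction completes the proof. ∎

### C. Graph networks

Our hard networks are built from a bipartite multigraph in which the vertices are fading states and the edges are relays.

Fix integers $L,m\ge1$ and a scale $\lambda>L$. There are $Km$ first-hop vertices and $m$ second-hop vertices. Each second-hop vertex $v$ has $K$ *ports* $(v,k)$, one for each destination. For each color $i\in[L]$, choose a perfect matching between the first-hop vertices and the ports. Each of the $KmL$ edges is a relay.

The $L$ relays at a first-hop vertex, or at a port, form a *group*. A relay of color $i$ has *height* $i$ in its first-hop group and height $L+1-i$ in its second-hop group.

In each block, one of the $(K+1)m$ vertices is drawn uniformly. If it is a first-hop vertex, the source reaches its group. If it is a second-hop vertex $v$, destination $k$ hears the group at $(v,k)$, for each $k$. A link at height $i$ has squared gain $2^{\lambda i/L}$. All other gains are zero.

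Given $p\in[0,1]^N$, give relay $n$ the price $p_n$ in its first-hop group and $1-p_n$ in its second-hop group. The *worth* of a group is
$$\frac1L\sum_{j=1}^L\max\{\text{price of a relay of height}\ge j\}=\frac1L\int_0^1\max\{\text{height of a relay of price}>z\}\,dz,$$
where an empty maximum is zero. The worth of a vertex is the total worth of its groups.

**Lemma 4.** In every graph network, decode-and-forward with one bit queue per relay achieves sum throughput $K(\lambda-L)/(K+1)$.

Further, let $A,B\ge0$. Suppose that each type in $\mathcal P$ admits prices under which every first-hop vertex it uses has worth at most $A$, and every second-hop vertex it uses has worth at most $KB$. Then
$$T(\mathcal P)\le\frac{K\lambda}{K+1}(A+B)+O(1)\qquad\text{as }\lambda\to\infty,$$
and hence $\gamma_N(\mathcal P)\le A+B$.

*Proof.* At a first-hop vertex, superpose $L$ codewords, giving the $i$th one power $2^{-\lambda(i-1)/L}-2^{-\lambda i/L}$. After removing the earlier codewords, a relay of height at least $i$ sees codeword $i$ at SINR at least $(2^{\lambda/L}-1)/2$. Each relay can therefore receive its own bits at rate $\lambda/L-1$.

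At a port, any $j$ relays include one of height at least $j$. The rates $\lambda/L$ are thus in the multiple-access capacity region. Every relay receives during a fraction $1/((K+1)m)$ of the time and transmits during an equal fraction. Summing over the $KmL$ relays proves the first claim, which is also a lower bound on $C$.

For the second claim, note that $\varphi_w(S)$ is a sum over the groups at $w$. Each term is at most $\log(L+1)$ plus $\lambda/L$ times the largest height of a relay of $S$ in that group. For a given type and its prices, average the cut $S=\{p>z\}$ over $z$ uniform in $[0,1]$. For a type $(s',t')\in\mathcal P$ this gives
$$\rho(s',t')\le\lambda A\sum_us'_u+\lambda KB\sum_vt'_v+K\log(L+1)(|s'|+|t'|).$$
The sums run over vertices, since the all-zero states contribute nothing to a cut.

A schedule spends at most $K/(K+1)$ of the time at first-hop vertices and at most $1/(K+1)$ at second-hop vertices. Apply Lemma 1 and sum over packet types to obtain the bound on $T(\mathcal P)$. Letting $\lambda\to\infty$ bounds $\gamma_N$. ∎

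For unrestricted packets, the constant prices $p_n=1$ give $A=1$ and $B=0$. The decode-and-forward scheme above is therefore within $O(1)$ of $C$.

## VI. Packets with One First-Hop State

In this section the source sends a packet in one state, and the relays may forward it over $r$ states. Put
$$f(r,K)=1-\Big(1+\frac1{rK}\Big)^{-r},\qquad f(\infty,K)=1-e^{-1/K}.$$

**Theorem 5.** Let $r\in\{1,2,\dots,\infty\}$. Every network satisfies $T(\mathcal S_r)\ge f(r,K)\,C-3g$. For $N\ge K$,
$$f(r,K)\ \le\ \gamma_N(\mathcal S_r)\ \le\ f(r,K)+\frac1{\lfloor\sqrt{N/K}\rfloor}.$$

The packets of [1] belong to $\mathcal S_1$. Their time fractions in [1, Lemma 1] form a schedule, so the sum rate of any point in that region is at most $T(\mathcal S_1)$. The network constructed below therefore gives the following.

**Corollary 6.** For all $K$ and $L$ there is a family of networks with $KL^2$ relays and $C\to\infty$ with this property. For every set of reliably decodable encoding schemes, every vector in the throughput region of [1] has sum rate at most
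$$\Big(\frac1{K+1}+\frac1L\Big)C+O(1).$$

*Remark.* The guarantee in Theorem 5 needs unequal durations. With exactly one block per hop, no positive fraction can be guaranteed. For example, take $N=K=1$. Let the first hop have capacity $\lambda$ with probability $\epsilon$ and zero otherwise, and let the second hop always have capacity $\epsilon\lambda$. One-block packets deliver at most $\epsilon^2\lambda$, whereas $C\ge\epsilon(1-\epsilon)\lambda$. Theorem 5 measures the loss that remains once this mismatch is removed.

### A. Proof of Theorem 5

First let $r$ be finite, and put $q=rK/(rK+1)$, so that $f(r,K)=1-q^r$.

**Achievability.** Use one label. Allow at most $r$ layers in a first-hop piece and at most one in a second-hop piece. Fix prices $p$, and let
$$\delta=\sum_vt_vU_v(\mathbf 1-p)=\sum_vt_v\max_n\,(1-p_n)\varphi_v(\{n\}).$$

Put $y_j=1-q^j$ for $0\le j\le r$, and $S_j=\{p\ge y_j\}$. Every relay outside $S_j$ has $1-p_n>q^j$. Subadditivity of $\varphi_v$ gives $\psi_v(S_j^c)\le Kq^{-j}U_v(\mathbf 1-p)$. By (3),
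$$\sum_us_u\psi_u(S_j)\ge C'-K\delta q^{-j}.$$

In state $u$, choose one relay attaining $\psi_u(S_j)$ for each $j\in[r]$ with $S_j\ne\emptyset$. Formula (6) gives $U_u(p)\ge\sum_j(y_j-y_{j-1})\psi_u(S_j)$. Since $y_j-y_{j-1}=q^j/(rK)$,
$$\sum_us_uU_u(p)\ge(1-q^r)C'-\delta.$$
Thus (5) is at least $(1-q^r)C'$.

Give the first-hop pieces rank two and the second-hop pieces rank one. Lemma 3 splits the family into trees with types in $\mathcal S_r$. By (4), $T(\mathcal S_r)\ge(1-q^r)C'-g\ge f(r,K)C-3g$.

**Converse.** Take $m=L=\lfloor\sqrt{N/K}\rfloor$. Index the first-hop vertices by $\mathbb Z_L\times[K]$ and the second-hop vertices by $\mathbb Z_L$. Let color $i$ join vertex $(a,k)$ to port $(a+i,k)$. There are $KL^2$ relays, and any two vertices on opposite hops share exactly one.

Fix a type in $\mathcal S_r$, and now put $\delta=q^{r+1}$. If the type uses no first-hop vertex, set all $p_n=1$, so that every second-hop vertex has worth zero. Otherwise let $u$ be its first-hop vertex, and set the prices as follows.

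- A relay not at $u$ has $p_n=1$.
- A relay from $u$ to an unused vertex has $p_n=0$.
- A relay of color $i$ from $u$ to a used vertex has $p_n=(1-\delta/b_i)^+$, where $b_i=(L+1-i)/L$.

At a used second-hop vertex, only the relay shared with $u$ has a positive price. The worth of that vertex is $b_i\min(1,\delta/b_i)\le\delta$.

At $u$, at most $r$ prices are positive. Pad them with zeros and order them as $0=y_0\le y_1\le\dots\le y_r<1$. A relay at $u$ with price $y>0$ has
$$\frac{\text{height}}L=1+\frac1L-\frac\delta{1-y},$$
which decreases in $y$. With $z_j=1-y_j$, the worth of $u$ is therefore
$$\sum_{j=1}^r(y_j-y_{j-1})\Big(1+\frac1L-\frac\delta{z_j}\Big)\le\frac1L+1+r\delta-\Big(z_r+\delta\sum_{j=1}^r\frac{z_{j-1}}{z_j}\Big).$$
The last bracket has $r+1$ terms with product $\delta^r$. By the arithmetic-geometric mean inequality, it is at least $(r+1)q^r$.

Lemma 4 now applies with $A=1/L+1+r\delta-(r+1)q^r$ and $B=\delta/K$. Since $(r+1/K)q=r$, we get $A+B=1-q^r+1/L$.

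For $r=\infty$, achievability follows by letting $r$ grow. The network above has only $L$ second-hop vertices, so its converse applies with $r=L$, and $f(L,K)\le f(\infty,K)$. ∎

## VII. Packets of General Span

We now let a packet use several states on both hops. For nonincreasing functions $\alpha,\beta:[0,1]\to[0,1]$, define
$$D_1=\sup_y\int_0^y(\alpha(y)-\beta(z))^+dz,\qquad D_2=\sup_y\int_y^1(\alpha(z)-\beta(y))^+dz,$$
$$J_K(\alpha,\beta)=1-\int_0^1(\alpha-\beta)+D_1+\frac{D_2}K,\qquad c_K=\inf_{\alpha,\beta}J_K(\alpha,\beta).\tag{7}$$

**Theorem 7.** Fix $K\ge1$.

(a) For integers $h\ge2$ and $d\ge(hK)^h$, every network satisfies $T(\mathcal P_d)\ge(c_K-3/h)\,C-3g$.

(b) For every $\epsilon>0$ there is $\eta=\eta(\epsilon,K)>0$ such that $\gamma_N(\mathcal P_d)\le c_K+\epsilon$ whenever $1\le d\le\eta N$.

(c) Every network satisfies $T(\mathcal P_{N+1})\ge C-2g$.

In particular, $\gamma_N(\mathcal P_d)\to c_K$ whenever $d\to\infty$ and $d/N\to0$.

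The two bounds meet because both are governed by trees. Part (a) builds packets that are trees of pieces. Part (b) uses a network in which every small set of states has barely more edges than a tree. In a rooted tree, each vertex has at most one edge to a parent. The functions $\alpha$ and $\beta$ are the prices of the two possible orientations of an edge.

We precede the proof with two lemmas. The first locates $c_K$, and the second supplies the graph.

**Lemma 8.** For every $K$,
$$1-\frac1e\le c_K\le\min\Big\{\frac45,\ 1-\frac1e+\frac2{eK}\Big\}.$$
Moreover, $c_1\ge(89-13\sqrt{13})/54>0.78$.

*Proof.* Take $\alpha(y)=\min(1,\frac65-y)$ and $\beta(y)=(\frac45-y)^+$. Then $\int(\alpha-\beta)=\frac9{25}$ and $D_1,D_2\le\frac2{25}$, so $J_K\le\frac45$. For the other upper bound, take $\alpha(y)=\min(1,1/(ey))$ and $\beta=0$. Then $\int\alpha=D_2=2/e$ and $D_1=1/e$.

For the general lower bound, put $\omega=\int\beta+D_1$, so that $J_K\ge1+\omega-\int\alpha$. If $\omega\ge1$, this is at least one. Otherwise, note that $y\alpha(y)\le\omega$ for every $y$. Hence $\int\alpha\le\omega+\omega\ln(1/\omega)\le\omega+1/e$, as required.

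Now let $K=1$. Replacing $\alpha$ by $\max(\alpha,\beta)$ leaves $D_1$ and $D_2$ unchanged, because $\beta$ is nonincreasing. We may therefore assume $\alpha\ge\beta$. Let
$$Z=\{(y,x):\beta(y)\le x\le\alpha(y)\},$$
and let $a$ be its area. Put $D=D_1+D_2$, so that $J_1=1-a+D$. We may assume $D<a$.

Let $P(y)$ and $Q(x)$ be the lengths of the sections of $Z$ at $y$ and at $x$. Put $F(y)=\int_0^yP$ and $H(x)=\int_x^1Q$. For $(y,x)\in Z$, the difference $F(y)-H(x)$ is at most the area of $\{(z,x')\in Z:z\le y,\ x'\le x\}$. This area is at most $D_1$. Similarly, $H(x)-F(y)\le D_2$.

The map $(F,H)$ carries the measure $P(y)Q(x)\,dy\,dx$ to Lebesgue measure on $[0,a]^2$. Hence
$$\iint_ZPQ\le a^2-\tfrac12(a-D_1)^2-\tfrac12(a-D_2)^2\le a^2-(a-D/2)^2.$$
On the other hand, $\iint_Z1/P\le1$ and $\iint_Z1/Q\le1$. Hölder's inequality then gives $\iint_ZPQ\ge a^3$, which is a case of the inequality of Atkinson, Watterson and Moran [12].

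With $\xi=\sqrt{1-a}$, the two estimates give $a-D/2\le a\xi$. Thus $a-D\le(1-\xi^2)(2\xi-1)$. On $[0,1]$ this cubic is largest at $\xi=(1+\sqrt{13})/6$, where it equals $(13\sqrt{13}-35)/54$. ∎

**Lemma 9.** Given $K$, $L$ and $\epsilon>0$, there is $\zeta>0$ with the following property. For every $m$, the matchings of a graph network can be chosen so that every set of $\ell\le\zeta m$ vertices contains both ends of at most $(1+\epsilon)\ell$ edges.

*Proof.* This is the standard first-moment argument for sparse random graphs. Choose the matchings independently and uniformly. There are at most $(e(K+1)m/\ell)^\ell$ sets of $\ell\le m$ vertices. Fix one of them.

An edge is specified by its first-hop vertex and its color. There are thus at most $2^{L\ell}$ ways to specify $b=\lfloor(1+\epsilon)\ell\rfloor+1$ edges that start in the set. The set has at most $K\ell$ of the $Km$ ports, so all $b$ edges end in it with probability at most $(\ell/m)^b$.

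The probability that some set of size $\ell$ fails is therefore at most $[e(K+1)2^L(\ell/m)^\epsilon]^\ell$. Choose $\zeta\le1$ with $e(K+1)2^L\zeta^\epsilon\le\frac13$. The sum over $1\le\ell\le\zeta m$ is then at most $\frac12$. ∎

### A. Proof of Theorem 7

For nonnegative nonincreasing functions $M,\Lambda$ on $[0,1]$ and $\kappa\ge1$, define
$$V_\kappa(M,\Lambda)=\int_0^1\Lambda+\frac1\kappa\sup_y\int_0^y(M(y)-\Lambda(z))^+dz.$$
We have $\Lambda+\frac1\kappa(M-\Lambda)^+=(1-\frac1\kappa)\Lambda+\frac1\kappa\max(M,\Lambda)$. It follows that $V_\kappa$ is monotone in both arguments, positively homogeneous and subadditive. It is also 1-Lipschitz in $\Lambda$ for the $L^1$ norm.

Write $\alpha^\dagger(y)=1-\alpha(1-y)$. A change of variables in (7) gives
$$J_K(\alpha,\beta)=V_1(\alpha,\beta)+V_K(\beta^\dagger,\alpha^\dagger).\tag{8}$$

**Proof of (a).** Use two labels. Call label 1 *up* on the first hop and *down* on the second. Call label 2 *down* on the first hop and *up* on the second. Allow pieces with at most one up layer and at most $hK$ down layers. We first show that (5) is at least $(c_K-2/h)C'$, and then introduce ranks.

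*Step 1: one state.* Let $\mu_n$ and $\nu_n$ be the prices of the up and down layers of relay $n$ in state $w$. Put
$$M_w(y)=\psi_w(\{\mu\ge y\}),\qquad\Lambda_w(y)=\psi_w(\{\nu\ge y\}).$$
For any function $\Lambda$, write $\hat\Lambda(z)=\Lambda(\lceil hz\rceil/h)$. We claim that
$$U_w\ge V_{\kappa_w}(M_w,\hat\Lambda_w).\tag{9}$$

For each $i\in[h]$, choose a set $E_i\subseteq\{\nu\ge i/h\}$ of at most $\kappa_w$ relays that attains $\Lambda_w(i/h)$. Use down layers on $\bigcup_iE_i$, of which there are at most $hK$.

Fix $y$, and choose a set $E\subseteq\{\mu\ge y\}$ of at most $\kappa_w$ relays that attains $M_w(y)$. Put the up layer on a uniformly random $n\in E$. If $E$ is empty, then $M_w(y)=0$ and no up layer is needed.

At level $z>0$, with $i=\lceil hz\rceil$, the relay set in (6) contains $E_i$. If $z\le y$, it also contains $n$. Submodularity and monotonicity give
$$\mathbb E\,\varphi_w(E_i\cup\{n\})\ge\varphi_w(E_i)+\frac{\varphi_w(E_i\cup E)-\varphi_w(E_i)}{|E|}\ge\hat\Lambda_w(z)+\frac{(M_w(y)-\hat\Lambda_w(z))^+}{\kappa_w}.$$
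Integrating over $z$ and taking the supremum over $y$ proves (9).

*Step 2: all states.* Fix $p$ in (5). On the first hop, $(\mu_n,\nu_n)=(p_{n,1},p_{n,2})$. On the second hop, $(\mu_n,\nu_n)=(1-p_{n,2},1-p_{n,1})$. Define
$$(M_1,\Lambda_1)=\sum_us_u(M_u,\Lambda_u),\qquad(M_2,\Lambda_2)=\sum_vt_v(M_v,\Lambda_v).$$
Applying (3) to the cuts $\{n:p_{n,1}\ge y\}$ and $\{n:p_{n,2}\ge y\}$ gives
$$M_1(y)+\Lambda_2(1-y)\ge C',\qquad\Lambda_1(y)+M_2(1-y)\ge C'.$$
Put $\alpha=\min(1,M_1/C')$ and $\beta=\min(1,\Lambda_1/C')$. Then
$$M_1\ge C'\alpha,\qquad\Lambda_1\ge C'\beta,\qquad M_2\ge C'\beta^\dagger,\qquad\Lambda_2\ge C'\alpha^\dagger.$$

Every nonincreasing $\Lambda$ with values in $[0,1]$ satisfies $\int|\Lambda-\hat\Lambda|\le1/h$. By (9), (8) and the properties of $V_\kappa$, the bracket in (5) is at least
$$V_1(M_1,\hat\Lambda_1)+V_K(M_2,\hat\Lambda_2)\ge C'\Big(J_K(\alpha,\beta)-\frac2h\Big)\ge C'\Big(c_K-\frac2h\Big).$$
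Lemma 2 supplies a balanced family with at least this value.

*Step 3: ranks.* Make $h$ copies of the family, each scaled by $1/h$, and give the $i$th copy rank $i$. Delete the up layers of copy $h$ and the down layers of copy 1. For $i<h$, rename label $j$ as $(j,i)$ in the up layers of copy $i$ and in the down layers of copy $i+1$.

The result is a ranked balanced family that keeps a fraction $1-1/h$ of the value. Lemma 3 splits it into trees with at most $\sum_{i=0}^{h-1}(hK)^i\le(hK)^h$ pieces each. Their types lie in $\mathcal P_d$. Since $(1-1/h)(c_K-2/h)\ge c_K-3/h$, inequality (4) proves (a).

**Proof of (b).** We prove the bound $c_K+7\epsilon$, which suffices. Choose $\alpha,\beta$ with $J_K(\alpha,\beta)\le c_K+\epsilon$, and let $L=\lceil1/\epsilon\rceil$. Take $\zeta\le1$ from Lemma 9 and put $\eta=\zeta/(2KL)$. If $1\le d\le\eta N$, then $m=\lfloor N/(KL)\rfloor$ satisfies $d\le\zeta m$. Use the graph network of Lemma 9.

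Fix a type in $\mathcal P_d$, and let $W$ be the set of vertices it uses. By Lemma 9, any set of edges inside $W$ has at most $1+\epsilon$ times as many edges as endpoints. By the max-flow min-cut theorem, each edge inside $W$ can be divided between its two ends so that every vertex receives a total share of at most $1+\epsilon$. Assign each remaining edge entirely to an end outside $W$. Let $\theta_n$ be the share of relay $n$ given to its first-hop end.

Put $x_i=(i-\frac12)/L$. For a relay $n$ of color $i$, set
$$p_n=\theta_n\alpha(x_i)+(1-\theta_n)\beta(x_i).$$
Its second-hop height is $i'=L+1-i$, and $x_{i'}=1-x_i$. Hence
$$1-p_n=(1-\theta_n)\beta^\dagger(x_{i'})+\theta_n\alpha^\dagger(x_{i'}).$$
In every group, the relay of height $i$ thus has price $\sigma_iM(x_i)+(1-\sigma_i)\Lambda(x_i)$, where $\sigma_i$ is the share held by the group's vertex. Here $(M,\Lambda)=(\alpha,\beta)$ on the first hop and $(M,\Lambda)=(\beta^\dagger,\alpha^\dagger)$ on the second.

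For $i\ge j$, this price is at most $\Lambda(x_j)+\sigma_i(M(x_i)-\Lambda(x_j))^+$. The worth of the group is therefore at most
$$\frac1L\sum_j\Lambda(x_j)+\sum_i\sigma_i\Delta_i,\qquad\text{where }\Delta_i=\frac1L\sum_{j\le i}(M(x_i)-\Lambda(x_j))^+.$$
Let $\Delta=\sup_y\int_0^y(M(y)-\Lambda(z))^+dz$. Comparing monotone sums with integrals gives
$$\frac1L\sum_j\Lambda(x_j)\le\int_0^1\Lambda+\frac1L,\qquad\Delta_i\le\min\Big(1,\Delta+\frac1L\Big).$$

A vertex $w\in W$ has $\kappa_w$ groups, and its shares over all of them total at most $1+\epsilon$. Its worth is thus at most
$$\kappa_w\Big(\int_0^1\Lambda+\frac1L\Big)+\Delta+\frac1L+\epsilon\le\kappa_w\Big(V_{\kappa_w}(M,\Lambda)+\frac2L+\epsilon\Big).$$
This bound is the same for every type in $\mathcal P_d$. By Lemma 4 and (8),
$$\gamma_N(\mathcal P_d)\le J_K(\alpha,\beta)+\frac4L+2\epsilon\le c_K+7\epsilon.$$

**Proof of (c).** Use one label and allow all pieces. By (6), the bracket in (5) equals
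$$\int_0^1\Big[\sum_us_u\varphi_u(\{p\ge z\})+\sum_vt_v\varphi_v(\{p<z\})\Big]dz\ge\rho(s,t)\ge C-g.$$
Lemma 2 gives a balanced family of at least this value.

Let $z_1,z_2,\ldots\in\mathbb R^N$ be the flow vectors of its pieces, with a minus sign on the second hop. Balance says that the all-ones vector lies in the cone $\{\theta\ge0:\sum_i\theta_iz_i=0\}$. This cone is defined by $N$ equations, so each extreme ray has at most $N+1$ nonzero coordinates. Writing the all-ones vector as a sum of vectors on extreme rays splits the family into balanced families of at most $N+1$ pieces. Inequality (4) completes the proof. ∎

## VIII. Conclusion

Keeping packets separate at the relays has a cost that no choice of code, queue-architecture or scheduler can remove. With many relays and at high SNR, one state per hop guarantees a fraction $1/(K+1)$ of the sum capacity and no more. Every unbounded span that is sublinear in $N$ gives the same limiting fraction $c_K\le4/5$, while a span of $N+1$ gives the fraction one. To approach capacity on every network, an architecture must either code over linearly many fading states or let the relays recombine the contents of different packets.

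The results concern sum throughput in the worst case, and the guarantees use knowledge of the fading distribution. We have not evaluated (7) in closed form, and we have not determined the worst-case fractions when the links fade independently.
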